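# How Much Forecast Does a Jump Ornstein–Uhlenbeck Bridge Need? Sharp Energy Bounds and a Self-exciting Obstruction

Claude

*Autonomous unpublished manuscript*

*Abstract*— The jump Ornstein–Uhlenbeck bridge of Yoshioka and Yamazaki reaches its target at infinite expected energy. We determine how far this can be improved by a forecast of the noise, delivered at time zero. For a square-integrable subordinator, a forecast with $n$ possible values can make the energy finite exactly when there are at most $n-1$ jump sizes. With countably many values, arbitrarily little information suffices, and we characterize the square-integrable Lévy noises with this property. For pure-jump noise with a logarithmic moment condition, we find the least energy attainable with $I$ nats, up to an error that vanishes as $I\to0$. In the self-exciting model, for any target at which the jump intensity is positive, even full knowledge of the driving Poisson measure leaves the energy infinite. We obtain the sharp rate of this divergence.

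## I. INTRODUCTION

### A. Study Background

An Ornstein–Uhlenbeck (OU) process with positive jumps describes a quantity, such as river discharge, that rises abruptly and recedes gradually. Steering it to a prescribed value at a prescribed time produces a stochastic bridge. Building on the Gaussian theory of Chen and Georgiou [1], Yoshioka and Yamazaki [2] constructed such a bridge from a linear-quadratic (LQ) problem whose terminal penalty $F$ tends to infinity. They also proposed a self-exciting (SE) version.

The optimal cost of the OU problem grows like $\ln F$, because late jumps must be corrected very quickly. No better feedback can remove this divergence. Indeed, finite expected energy requires the terminal displacement to become predictable fast enough. This was shown by Bank, Soner and Voß [3], and by Biagini and Žitković [4] for continuous filtrations. Schrödinger bridges [5] change the law of the jumps, which the operator of a weir cannot do. The operator may, however, receive a forecast.

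The value of advance information is known in other problems. It is an entropy for an insider with logarithmic utility [6], and the entropy of Poisson compensators in an enlarged filtration is studied in [7]. Martins, Dahleh and Doyle [8] bounded stationary disturbance attenuation under a preview of finite capacity. These works impose no terminal constraint, while [3], [4] take the filtration as given. To our knowledge, the energy of a bridge has not been optimized over forecasts of limited size.

### B. Objective and Contribution

We prove lower bounds that hold for all forecasts of a given size, and construct forecasts that match them. The noise is always square-integrable, with Lévy measure $\nu$ and $M_k=\int|z|^k\nu(dz)$.

1. For jump noise of bounded variation, an $n$-valued forecast reduces the cost from $\frac12M_2\ln F+O(1)$ to $\frac12q_n\ln F+O(1)$, and no further. Here $q_n$ is a quantization error of $\nu$ (**Proposition 1**).
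2. Either arbitrarily little information makes the energy finite, or no finite amount does. We give the exact criterion (**Proposition 2**).
3. For pure-jump noise with $\int z^2|\ln|z||\,\nu(dz)<\infty$, the least energy with $I$ nats is $\frac12M_2(\ln\frac1I+\ln\ln\frac1I)$ plus an explicit constant plus $o(1)$ as $I\to0$ (**Proposition 3**).
4. In the SE model of [2], with positive excitation and positive intensity at the target, no forecast makes the energy finite. We identify the best coefficient of $\ln F$ (**Proposition 4**).

The checksum in Proposition 1 adapts the idea of syndrome coding with side information [9]. Describing only the largest entries of a sparse source is a familiar device in low-rate coding [10]. Our threshold depends on the remaining time, and our lower bound has to treat all prediction horizons at once.

## II. ORNSTEIN–UHLENBECK BRIDGE WITH A FORECAST

### A. Controlled Process and Forecasts

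Let $L$ be a real Lévy process on $[0,1]$ with Gaussian variance $\sigma^2$ and Lévy measure $\nu$, where $0<\sigma^2+M_2<\infty$. This includes the subordinators of [2]. For $r\ge0$, consider

$$dX_t=(-rX_t+u_t)\,dt+dL_t,\qquad X_0=x_0. \tag{1}$$

A *forecast* is a random element $G$ of a standard Borel space, with an arbitrary joint law with $L$. Put $\mathcal G_t=\sigma(G,L_\tau:\tau\le t)$. Admissible controls are square-integrable and progressively measurable for the usual augmentation of $(\mathcal G_t)$. For a target $\hat x$, set

$$\mathcal E_F(G)=\inf_u\mathbb E\left[\frac F2(X_1-\hat x)^2+\frac12\int_0^1u_t^2\,dt\right]. \tag{2}$$

For $F=\infty$, the penalty is replaced by the constraint $X_1=\hat x$ a.s., and $\inf\emptyset=\infty$.

Let $\mathbb Q$ be the product of the laws of $G$ and $L$. The mutual information $I(G;L)$ is the relative entropy of the joint law with respect to $\mathbb Q$. For discrete $G$, it is at most the Shannon entropy $\operatorname{Ent}(G)$. We use the Donsker–Varadhan inequality [11]: every integrable $f=f(G,L)$ satisfies

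$$\mathbb E f\le I(G;L)+\ln\mathbb E_{\mathbb Q}e^f. \tag{3}$$

Expectations of sums over Poisson atoms, or over pairs of atoms, are computed by the Mecke formula [12]. The letter $C$ denotes constants that depend only on the model parameters, and on $n$ in Proposition 1.

### B. Linear-Quadratic Control Problem

It is convenient to count time backward from 1. The jumps of $L$ have sizes $z_i$ and occur at times $1-a_i$. Define

$$b_s=e^{-rs},\qquad \gamma_s=\int_0^sb_a^2\,da,\qquad k_s=\gamma_s+1/F,$$

so that $se^{-2rs}\le\gamma_s\le s$. The remaining noise and its prediction error are

$$Z_s=\int_{(1-s,1]}b_{1-t}\,d(L_t-\mathbb EL_t),\qquad D_s=\mathbb E\operatorname{Var}(Z_s\mid\mathcal G_{1-s}).$$

Augmenting the filtration changes $D_s$ for at most countably many $s$. Let $d_0$ be $\hat x$ minus the mean of the uncontrolled $X_1$.

The following identity is a version of those in [3], [4]. We include its short proof.

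**Lemma 1** *For every forecast and every $F\in(0,\infty]$,*

$$2\mathcal E_F(G)=\frac{d_0^2+(\sigma^2+M_2)\gamma_1}{k_1}+\int_0^1\frac{D_s}{k_s^2}\,d\gamma_s. \tag{4}$$

**Proof**

Put $\xi=d_0-Z_1$, $U_t=\int_0^tb_{1-\tau}u_\tau\,d\tau$ and $R_t=\mathbb E[\xi\mid\mathcal G_t]-U_t$. Then $\hat x-X_1=\xi-U_1$. The function

$$\phi(t)=\mathbb E(\xi-U_t)^2=\mathbb ER_t^2+D_{1-t}$$

is absolutely continuous, with $\phi'(t)=-2b_{1-t}\mathbb E[u_tR_t]$. Hence, with $s=1-t$,

$$\mathbb Eu_t^2+\frac d{dt}\frac{\phi(t)}{k_s}=\mathbb E\left(u_t-\frac{b_sR_t}{k_s}\right)^2+\frac{b_s^2D_s}{k_s^2}. \tag{5}$$

For finite $F$, integration gives (4), with optimal feedback $u_t=b_sR_t/k_s$.

Let $F=\infty$. If an admissible control meets the constraint, then $\phi(t)/k_{1-t}\le\mathbb E\int_t^1u_\tau^2\,d\tau\to0$. Thus (5) gives the lower bound. Conversely, suppose that the right side of (4) is finite. Under the same feedback, it bounds $\mathbb E\int_0^tu_\tau^2\,d\tau+\phi(t)/k_{1-t}$ for all $t<1$. This gives the upper bound and $\phi(1)=0$. □

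**Remark 1** Without a forecast, $D_s=(\sigma^2+M_2)\gamma_s$. Therefore $\mathcal E_F=\frac12(\sigma^2+M_2)\ln F+O(1)$ and $\mathcal E_\infty=\infty$.

## III. ANALYSIS OF THE MINIMAL ENERGY

### A. Forecasts with Finitely Many Values

For $n\ge1$, define

$$q_n=\min\left\{\int\operatorname{dist}(z,S)^2\,\nu(dz):\ 0\in S\subset\mathbb R,\ |S|\le n\right\}.$$

The minimum exists by compactness and dominated convergence, since points escaping to infinity can be discarded. In particular, $q_n=0$ exactly when $\nu$ is carried by at most $n-1$ points.

**Proposition 1** *Assume $\sigma=0$ and $M_1<\infty$. Over forecasts with at most $n$ values,*

$$\inf_G\mathcal E_F(G)=\frac{q_n}2\ln F+O(1)\qquad(F\to\infty). \tag{6}$$

*One of these forecasts has $\mathcal E_\infty(G)<\infty$ if and only if $\nu$ is carried by at most $n-1$ points.*

**Proof**

By Lemma 1, it suffices to show that $D_s\ge q_ns-Cs^{3/2}$ for every such forecast, and that $D_s\le q_ns+Cs^{3/2}$ for one of them.

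Let $J_s=\sum_{a_i<s}z_i$. Since $\operatorname{Var}(Z_s-J_s)\le r^2M_2s^3$, replacing $Z_s$ by $J_s$ changes the prediction error by $O(s^2)$, uniformly in $G$.

*Lower bound.* Given the past of $L$, the predictor takes at most $n$ values, and $J_s$ is independent of that past. The error is therefore at least

$$\inf_{|S|\le n}\mathbb E\operatorname{dist}(J_s,S)^2 .$$

We need only consider sets that do at least as well as $\{0\}$. By the triangle inequality, such a set contains a point $y$ with $|y|\le2\|J_s\|_2\le C\sqrt s$.

Put $\psi=\operatorname{dist}(\cdot,S-y)^2$. Its square root is 1-Lipschitz and vanishes at zero. Taking $|x|\le|z|$ without loss of generality, we find

$$|\psi(x+z)-\psi(x)-\psi(z)|\le4|x||z|.$$

Summing the jumps of $a\mapsto\psi(J_a-y)$ now gives

$$\mathbb E\psi(J_s-y)\ge\int_0^s\!\!\int\big(\psi(z)-4|z|\,\mathbb E|J_a-y|\big)\nu(dz)\,da\ge q_ns-Cs^{3/2}.$$

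*Upper bound.* Take an optimal set $\{y_0=0,y_1,\dots,y_{n-1}\}$, allowing repetitions. Let $c(z)$ be the smallest index of a point nearest to $z$. Since $c$ vanishes near zero, $\nu(c\ne0)<\infty$. Announce the checksum

$$G=\sum_ic(z_i)\pmod n.$$

At time $1-s$, the controller subtracts the observed terms and obtains $G_s=\sum_{a_i<s}c(z_i)\pmod n$. It predicts $y_{G_s}$, with error

$$J_s-y_{G_s}=\sum_{a_i<s}\big(z_i-y_{c(z_i)}\big)+\Big(\sum_{a_i<s}y_{c(z_i)}-y_{G_s}\Big).$$

The first term has second moment at most $q_ns+M_1^2s^2$. The second is bounded by $CN\mathbf 1_{\{N\ge2\}}$, where $N$ counts the remaining jumps with $c\ne0$. Its second moment is $O(s^2)$. The total mean square error is at most $q_ns+Cs^{3/2}$. □

For a Poisson process, a single bit thus makes the energy finite: the parity of the total number of jumps.

### B. Forecasts with Finite Information

Consider the condition

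$$\sigma=0\quad\text{and}\quad\int_{|z|<1}z^2\ln\frac1{|z|}\,\nu(dz)<\infty. \tag{7}$$

It holds for every subordinator and fails for Brownian motion.

**Proposition 2** *If (7) holds, then for every $I>0$ there is a discrete forecast with $\operatorname{Ent}(G)\le I$ and $\mathcal E_\infty(G)<\infty$. If (7) fails, then $\mathcal E_\infty(G)=\infty$ whenever $I(G;L)<\infty$.*

**Proof**

*Necessity.* Let $I=I(G;L)<\infty$ and fix $s$. Let $Z'$ be the part of $Z_s$ due to the Gaussian component and the compensated jumps with $|z|\le s$. Its variance is

$$v_s=\gamma_s\Big(\sigma^2+\int_{|z|\le s}z^2\,\nu(dz)\Big).$$

Since $1-\cos x\ge x^2/4$ for $|x|\le1$, its characteristic function satisfies $|\varphi(y)|\le e^{-v_sy^2/4}$ for $|y|\le1/s$.

Write $P=\mathbb E[Z_s\mid\mathcal G_{1-s}]$ as a Borel function of $G$ and the past of $L$. Under $\mathbb Q$, the variable $Z'$ is independent of $(Z_s-Z',P)$. For $\lambda>0$ and a standard normal variable $W$, it follows that

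$$\mathbb E_{\mathbb Q}e^{-\lambda(Z_s-P)^2/2}\le\mathbb E|\varphi(\sqrt\lambda W)|\le(1+\lambda v_s/2)^{-1/2}+\lambda s^2.$$

Set $\rho=e^{-I-1}/2$. If $2s^2\le\rho^3v_s$, choose $\lambda=2/(\rho^2v_s)$. The right side is then at most $2\rho$, and (3) gives $D_s\ge\rho^2v_s$. In all cases, therefore,

$$D_s\ge\rho^2v_s-2s^2/\rho .$$

If (7) fails, then $\int_0^1v_ss^{-2}ds=\infty$, and so (4) is infinite.

*Construction.* Assume (7). Fix $\varepsilon\in(0,1)$ and a large $\theta$, and put $a_z=\min\{1,z^2/\theta\}$. A jump $(a,z)$ is *announced* if $a\le a_z$. For an announced jump, define

$$j=\Big\lfloor\ln\frac{z^2}{a\theta}\Big\rfloor\ge0,\quad\varepsilon_j=\varepsilon e^{-j},\quad m=\Big\lfloor\frac{\ln|z|}{\varepsilon_j}\Big\rfloor,\quad\hat z=\operatorname{sgn}(z)e^{m\varepsilon_j}.$$

Later jumps are thus rounded more finely. Put $\hat z=0$ for the other jumps. The forecast is the single number $G=\sum_i\hat z_i$.

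*Entropy.* Give each announced jump the label $c=(\operatorname{sgn}z,j,m)$. The forecast is a function of the label counts. Their means $\mu_c$ have total $\eta\le M_2/\theta$.

A count with mean $\mu\le1$ has entropy at most that of the geometric law with the same mean, which is at most $\mu(2+\ln(1/\mu))$. The weights $\pi_c=e^{-j}\varepsilon_je^{-|m|\varepsilon_j}/12$ sum to at most one. By the log-sum inequality,

$$\operatorname{Ent}(G)\le2\eta+\eta\ln(1/\eta)+\sum_c\mu_c\ln(1/\pi_c).$$

We have $\ln(1/\pi_c)\le\ln(12/\varepsilon)+1+2j+|\ln|z||$ and $\int_0^{a_z}j\,da\le z^2/\theta$. For large $\theta$, this yields

$$\operatorname{Ent}(G)\le\frac{M_2\ln\theta+C_\varepsilon}\theta+\int a_z\,|\ln|z||\,\nu(dz). \tag{8}$$

By (7) and dominated convergence, the bound tends to zero as $\theta\to\infty$.

*Energy.* At time $1-s$ the controller knows $\sum_{a_i<s}\hat z_i$. Hence $D_s\le\int_0^s\int(b_az-\hat z)^2\nu(dz)\,da$, and

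$$\int_0^1\frac{D_s}{\gamma_s^2}\,d\gamma_s\le\int\!\!\int_0^1(b_az-\hat z)^2\Big(\frac1{\gamma_a}-\frac1{\gamma_1}\Big)da\,\nu(dz).$$

The inner integral over $a>a_z$ equals

$$z^2\Big(\ln\frac{\gamma_1}{\gamma_{a_z}}-1+\frac{\gamma_{a_z}}{\gamma_1}\Big)\le z^2\Big(\ln\frac{\gamma_1}{a_z}-1+Ca_z\Big).$$

For $a\le a_z$ we have $|b_az-\hat z|\le|z|(ra+e\varepsilon a/a_z)$. This range contributes at most $Cz^2(a_z+\varepsilon)$. Lemma 1 now gives

$$2\mathcal E_\infty(G)\le\frac{d_0^2}{\gamma_1}+\int z^2\ln\frac{\gamma_1}{a_z}\,\nu(dz)+C\int z^2(a_z+\varepsilon)\,\nu(dz), \tag{9}$$

which is finite by (7). □

### C. Exact Price of a Small Forecast

We now show that the preceding construction is optimal, including the constant term. Put

$$\mathcal E^*(I)=\inf\{\mathcal E_\infty(G):I(G;L)\le I\}.$$

**Proposition 3** *Assume $\sigma=0$ and $\int z^2|\ln|z||\,\nu(dz)<\infty$. As $I\to0$,*

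$$\mathcal E^*(I)=\frac{d_0^2}{2\gamma_1}+\frac12\int z^2\ln\left(\frac{M_2\gamma_1\ln(1/I)}{z^2I}\right)\nu(dz)+o(1). \tag{10}$$

*The same expansion holds for the infimum over discrete forecasts with $\operatorname{Ent}(G)\le I$.*

**Proof**

Write $\ell=\ln(1/I)$. For the upper bound, use the preceding construction with $\theta=(1+\varepsilon)M_2\ell/I$. The integral in (8) is now $O(1/\theta)$, so $\operatorname{Ent}(G)\le I$ for small $I$. In (9), substitute

$$\ln(1/a_z)=\ln(\theta/z^2)+\ln^+(z^2/\theta).$$

Dominated convergence gives the upper bound in (10) with an additional error $C\varepsilon$, and $\varepsilon$ is arbitrary.

For the lower bound, fix $\varepsilon\in(0,1/20)$ and a forecast with $I(G;L)\le I$. Set

$$K=I^{-\varepsilon},\qquad T=\frac1{K^2I},\qquad F=I^{-2},\qquad\Lambda(ds)=\frac{d\gamma_s}{k_s^2}.$$

All $o(1)$ terms below are uniform in the forecast. Since $k_s\ge\gamma_s$, it suffices to bound $\int D\,d\Lambda$ from below.

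*Step 1: Reduction to finitely many jumps.* Write $L=L'+L''$, where $L'$ is the sum of the jumps with $1/K\le|z|\le K$. Its Lévy measure $\nu'$ satisfies

$$\nu'(\mathbb R)\le M_2K^2,\qquad\int|z|\,\nu'(dz)\le M_2K.$$

Revealing $L''$ at time zero can only decrease $D_s$. By independence,

$$I\big((G,L'');L'\big)=I(G;L'\mid L'')\le I.$$

We may thus replace the noise by $L'$ and the forecast by $(G,L'')$. From now on $Z_s$, $D_s$, $\mathbb Q$ and the jumps refer to this pair, while $M_2$ keeps its original value.

The optimal predictor $P_s$ of $Z_s$ satisfies $\mathbb E\int P^2d\Lambda\le\mathbb E\int Z^2d\Lambda\le C\ell$. Approximate it in $L^2(\mathbb P\otimes\Lambda)$ by step processes whose values are bounded Borel functions of the forecast and the past. It is enough to bound

$$\mathcal L=\mathbb E\int(Z_s-P_s)^2\,\Lambda(ds)$$

for such step predictors with $\mathbb E\int P^2d\Lambda\le C\ell$.

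Define $H_a=\int_a^1P_s\,\Lambda(ds)$. As a function of $t=1-a$, this process is bounded, continuous and adapted, also under $\mathbb Q$. Hardy's inequality gives

$$\mathbb E\int_0^1H_a^2\,da\le4\,\mathbb E\int_0^1a^2(H_a')^2\,da\le C\ell. \tag{11}$$

*Step 2: Few jumps can be anticipated.* For bounded predictable $f(a,z)$, the Poisson exponential martingale has $\mathbb Q$-mean one. Applying (3) to its logarithm gives

$$\mathbb E\sum_if(a_i,z_i)\le I+\mathbb E\int_0^1\!\!\int(e^{f}-1)\,\nu'(dz)\,da. \tag{12}$$

Call a jump *flagged* if $|H_{a_i}|>T$, and let $N$ be the number of flagged jumps. Take $f=\beta\mathbf 1_{\{|H_a|>T\}}$ with $\beta=(1-7\varepsilon)\ell$. By (11),

$$\beta\,\mathbb EN\le I+Ce^\beta K^2\ell/T^2=I(1+C\ell/K).$$

Consequently,

$$\mathbb EN\le\frac{(1+o(1))I}{(1-7\varepsilon)\ell}. \tag{13}$$

*Step 3: The other jumps give no saving.* By Fubini's theorem,

$$\int PZ\,d\Lambda=\sum_ib_{a_i}z_iH_{a_i}-\int_0^1\!\!\int b_azH_a\,\nu'(dz)\,da. \tag{14}$$

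Apply (12) to $f=b_azH_a\mathbf 1_{\{|H_a|\le T\}}/(TK)$. Here $|f|\le1$, so $e^f-1\le f+f^2$. The part of (14) with $|H_a|\le T$ therefore has mean at most

$$TKI+C\ell/(TK)=o(1).$$

By (11), the part of the double integral with $|H_a|>T$ has mean absolute value at most $CK\ell/T=o(1)$.

The remaining part of (14) is $\int PY\,d\Lambda$, where $Y_s$ is the sum of $b_{a_i}z_i$ over flagged jumps with $a_i<s$. Since $2PY-P^2\le Y^2$, we obtain

$$\mathcal L\ge\mathbb E\int Z^2d\Lambda-\mathbb E\int Y^2d\Lambda-o(1). \tag{15}$$

*Step 4: The saving from flagged jumps.* Put $\omega(a,z)=b_a^2z^2(1/k_a-1/k_1)$. Then $\mathbb E\int Z^2d\Lambda=\int_0^1\int\omega\,d\nu'da$, and

$$\int Y^2d\Lambda\le\sum_{i\text{ flagged}}\omega(a_i,z_i)+C\,\mathbf 1_{\{N\ge1\}}\sum_{a_i<a_j}\frac{|z_iz_j|}{a_j}.$$

In the last term, pairs with $a_j\le K^{-3}$ contribute at most $CK^2K^{-3}=o(1)$ in mean. The other pairs contribute at most $CK^5\bar N^2\mathbf 1_{\{N\ge1\}}$, where $\bar N$ is the total number of jumps. By Cauchy–Schwarz and (13), this has mean at most $CK^9\sqrt I=o(1)$.

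For any $\theta>0$, the sum over flagged jumps is at most $\theta N+\sum_i(\omega(a_i,z_i)-\theta)^+$. Choose $\theta=M_2\ell/I$. Then (13) and (15) give

$$\mathcal L\ge\int\!\!\int_0^1\min\{\omega,\theta\}\,da\,\nu'(dz)-\frac{M_2}{1-7\varepsilon}-o(1). \tag{16}$$

*Step 5: Evaluation.* Since $b_a\le1$, the substitution $k=k_a$ yields

$$\int_0^1\min\{\omega,\theta\}\,da\ge\int_{1/F}^{k_1}\min\Big\{\frac{z^2}k-\frac{z^2}{k_1},\theta\Big\}dk\ge z^2\ln\Big(1+\frac{\theta k_1}{z^2}\Big)-\frac\theta F.$$

The logarithm is at least $\ln(\theta\gamma_1/z^2)$, and $\theta\nu'(\mathbb R)/F=o(1)$.

The sizes removed in Step 1 satisfy $|\ln|z||>\varepsilon\ell$, and hence $|\ln(\theta\gamma_1/z^2)|\le C_\varepsilon|\ln|z||$. By the moment assumption, restoring them changes the integral by $o(1)$. Lemma 1 and (16) now give

$$2\mathcal E^*(I)\ge\frac{d_0^2}{\gamma_1}+\int z^2\ln\frac{\theta\gamma_1}{z^2}\,\nu(dz)+M_2-\frac{M_2}{1-7\varepsilon}-o(1).$$

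Letting $\varepsilon\to0$ completes the proof. □

### D. Self-exciting Bridge

Let $\nu\ne0$ be carried by $(0,\infty)$, with $M_1,M_2<\infty$. Let $M$ be a Poisson measure with atoms $(z_i,w_i,t_i)$ and intensity $\nu(dz)\,dw\,dt$ on $(0,\infty)^2\times(0,1)$. With $g(x)=(1+px)^+$, the controlled SE equation of [2] is

$$X_t=x_0+\int_0^t(-rX_\tau+u_\tau)\,d\tau+\sum_{t_i\le t}z_i\mathbf 1_{\{w_i\le g(X_{t_i-})\}}. \tag{17}$$

Forecasts now concern $M$. The infimum in (2) runs over pairs $(u,X)$ that satisfy (17) pathwise and are adapted to the forecast and the past of $M$. The choice $G=M$ is perfect foresight. We again write $a_i=1-t_i$.

For $p=0$, Proposition 2 applies. For $p>0$ there is a new obstruction: lowering the state to make room for an announced jump may prevent that jump from happening.

**Proposition 4** *Let $p>0$ and $h:=\hat x+1/p>0$. Define*

$$\kappa=p\int_0^\infty\!\!\int_0^{\min\{z,h\}}\min\{y,z-y\}^2\,dy\,\nu(dz)\in(0,\infty).$$

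*Over all forecasts, including perfect foresight,*

$$\inf_G\mathcal E_F(G)=\frac\kappa2\ln F+O(1)\qquad(F\to\infty). \tag{18}$$

*In particular, $\mathcal E_\infty(G)=\infty$ for every $G$.*

**Proof**

We prove the lower bound here. The matching control is constructed in the appendix.

For an atom $(z,w,t)$, put $c=(w-1)/p>-1/p$. The atom acts on the state through the map $x\mapsto x+z\mathbf 1_{\{x\ge c\}}$, whose range omits $[c,c+z)$. Whatever the control, therefore,

$$|X_t-\hat x|\ge\delta(z,w):=\big(\min\{\hat x-c,\ c+z-\hat x\}\big)^+ . \tag{19}$$

We have $\delta\le\min\{z,h\}$, and $\delta=0$ for $w\ge ph$. The substitution $y=\hat x-c$ gives

$$\iint\delta^2\,\nu(dz)\,dw=\kappa,\qquad\iint\delta\,\nu(dz)\,dw\le phM_1.$$

Follow $\min\{|X_t-\hat x|,h\}$ from $t_i$ to 1. The drift changes it only while $|X_t-\hat x|\le h$. A positive jump changes it only if it starts below $\hat x+h$, which requires $w\le2ph$. With $\delta_i=\delta(z_i,w_i)$, we obtain

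$$\delta_i\le|X_1-\hat x|+\int_{t_i}^1|u_t|\,dt+Ca_i+S_i,\qquad S_i=\sum_{a_j<a_i}z_j\mathbf 1_{\{w_j\le2ph\}}.$$

Put $V_i=\delta_i^2/(a_i+1/F)$. By Cauchy–Schwarz, for every $i$,

$$F(X_1-\hat x)^2+\int_0^1u_t^2\,dt\ge\frac{\big((\delta_i-Ca_i-S_i)^+\big)^2}{a_i+1/F}\ge V_i-2\delta_i\Big(C+\frac{S_i}{a_i}\Big). \tag{20}$$

The Mecke formula gives

$$\mathbb E\sum_iV_i=\kappa\ln(1+F),\qquad\mathbb E\sum_{i\ne j}\sqrt{V_iV_j}\le(2phM_1)^2,$$

$$\mathbb E\sum_i\delta_i\Big(C+\frac{S_i}{a_i}\Big)\le phM_1(C+2phM_1).$$

Finally, $\max_iV_i\ge\sum_iV_i-\sum_{i\ne j}\sqrt{V_iV_j}$. Apply (20) to a maximizing atom and take expectations. This gives $2\mathcal E_F(G)\ge\kappa\ln(1+F)-C$. The last assertion follows from $\mathcal E_\infty\ge\mathcal E_F$. □

**Remark 2** If the jumps are bounded by $h$, then $\kappa=pM_3/12$. Proposition 4 concerns the representation (17) used in [2]. Another representation with the same jump rates may give perfect foresight a different value.

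## IV. EXAMPLES

Both Lévy measures used in the experiments of [2] have the form

$$\nu(dz)=Az^{-1-\alpha}e^{-\beta z}dz\quad(z>0),\qquad\alpha<1.$$

They have no atoms, so no forecast with finitely many values gives the OU bridge finite energy. The probability measure $z^2\nu(dz)/M_2$ is a gamma law. With $\Psi$ denoting the digamma function, (10) becomes

$$\mathcal E^*(I)=\frac{d_0^2}{2\gamma_1}+\frac{M_2}2\left(\ln\frac{\beta^2M_2\gamma_1\ln(1/I)}I-2\Psi(2-\alpha)\right)+o(1).$$

For exponential jumps ($\alpha=-1$), we have $M_2=2A/\beta^3$. The set $\{0,y\}$ with $y>0$ has quantization error $M_2-2Aye^{-\beta y/2}/\beta^2$. This is least at $y=2/\beta$, so $q_2=(1-2/e)M_2$. One bit thus removes about 74% of the coefficient of $\ln F$, and no bit removes more. The bit is the parity of the number of jumps larger than the mean jump size.

For the SE example of [2] with $\nu(dz)=2e^{-50z}dz$, $p=2$ and $\hat x=0$, we get $\kappa\approx3.2\times10^{-7}$. The obstruction is small in this example, but it excludes finite expected energy.

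## V. CONCLUSION

A forecast of arbitrarily small entropy removes the infinite expected energy of the subordinator-driven OU bridge. Under the moment condition of Proposition 3, it is asymptotically optimal to announce the rounded total of those jumps whose squared size is large relative to the remaining time. Any positive self-excitation in (17) makes finite energy impossible at targets with positive intensity.

Our constructions allow the forecast to be designed freely. For a given physical forecasting system, the results are lower bounds. Finding $\mathcal E^*(I)$ for a fixed budget remains open, as does the multi-dimensional case.

## REFERENCES

[1] Y. Chen and T. Georgiou, "Stochastic bridges of linear systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[2] H. Yoshioka and K. Yamazaki, "A jump Ornstein–Uhlenbeck bridge based on energy-optimal control and its self-exciting extension," arXiv:2302.10345, 2023.

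[3] P. Bank, H. M. Soner, and M. Voß, "Hedging with temporary price impact," *Math. Financ. Econ.*, vol. 11, 2017.

[4] S. Biagini and G. Žitković, "Representation of random variables as Lebesgue integrals," arXiv:2209.08629, 2022.

[5] A. Zlotchevski and L. Chen, "Schrödinger bridge problem for jump diffusions," arXiv:2411.13765, 2024.

[6] J. Amendinger, P. Imkeller, and M. Schweizer, "Additional logarithmic utility of an insider," *Stochastic Process. Appl.*, vol. 75, 1998.

[7] S. Ankirchner and J. Zwierz, "Initial enlargement of filtrations and entropy of Poisson compensators," *J. Theoret. Probab.*, vol. 24, 2011.

[8] N. C. Martins, M. A. Dahleh, and J. C. Doyle, "Fundamental limitations of disturbance attenuation in the presence of side information," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[9] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

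[10] C. Weidmann and M. Vetterli, "Rate distortion behavior of sparse sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

## APPENDIX

We prove the upper bound in **Proposition 4**, beginning with an estimate for a linear feedback.

**Lemma 2** *Consider (17) on $[t_0,t_1]\subset[0,1]$, driven by a Poisson measure with intensity at most $\nu(dz)\,dw\,dt$. Let the initial state be square-integrable and independent of this measure. Fix $y\in[-1/p-1,\hat x+1]$ and $\epsilon\in(0,1]$, and put $k(t)=t_1-t+\epsilon$. Let $v(t)$ be the integral of $z^2$ over $\{w\le g(y)\}$ against the intensity at time $t$. Then the feedback $u_t=rX_t-(X_t-y)/k(t)$ satisfies*

$$\mathbb E\left[\frac{(X_{t_1}-y)^2}\epsilon+\int_{t_0}^{t_1}u_t^2\,dt\right]\le e^{C\sqrt{t_1-t_0}}\left(1+\frac{\mathbb E(X_{t_0}-y)^2}{k(t_0)}+\int_{t_0}^{t_1}\frac{v(t)}{k(t)}\,dt\right).$$

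**Proof**

The closed-loop coefficients have linear growth and, since $M_1<\infty$, are Lipschitz in the $L^1$ sense. Picard iteration gives a strong solution, which is square-integrable because $M_2<\infty$.

Put $Y=X-y$ and $\Phi=\mathbb EY^2/k$. Since $g(X)\le g(y)+p|Y|$,

$$(\mathbb EY^2)'\le-2\,\mathbb EY^2/k+v+C(\mathbb E|Y|+\mathbb EY^2).$$

Also,

$$u^2\le Y^2/k^2+C(|Y|+Y^2)/k+C(1+Y^2).$$

Using $\mathbb E|Y|\le\sqrt{k\Phi}$ and $k\le2$, we obtain

$$\Phi'+\mathbb Eu^2\le v/k+Ck^{-1/2}(1+\Phi).$$

Apply Gronwall's inequality to $1+\Phi+\int_{t_0}^{\cdot}\mathbb Eu^2$, noting that $\int_{t_0}^{t_1}k^{-1/2}dt\le2\sqrt{t_1-t_0}$. □

**Proof of the upper bound in (18)**

Let $F\ge1$. Call an atom $(z,w,1-a)$ *large* if $w\le ph$ and $z>a^{1/4}$. Large atoms have rate at most $phM_1a^{-1/4}$, so there are finitely many of them. Let $G$ be the last one, or the empty symbol if there is none.

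Given $G$, the other atoms form a Poisson measure. Its intensity is the original one with the large atoms after $G$ removed. After that time, the function $v$ of Lemma 2 for $y=\hat x$ satisfies

$$v(t)\le phM_1(1-t)^{1/4},\qquad\text{so that}\qquad\int\frac{v(t)}{1-t}\,dt\le C. \tag{21}$$

All expectations below are conditional on $G$. If $G$ is empty, then (21) holds on all of $[0,1]$. Lemma 2 with $y=\hat x$ and $\epsilon=1/F$ gives cost at most $C$.

Otherwise, let $G=(z,w,1-a)$, with $c$ and $\delta$ as in (19). Put $\varphi(x)=x+z\mathbf 1_{\{x\ge c\}}$ and choose

$$y=\begin{cases}c-a,&\hat x-c<z/2,\\ \max\{c,\hat x-z\}+a,&\hat x-c\ge z/2.\end{cases}$$

Then $y\in[-1/p-1,\hat x+1]$, $|y-c|\ge a$ and $|\varphi(y)-\hat x|=\delta+a$.

Before time $1-a$, use Lemma 2 with this $y$ and $\epsilon=a^5$. Here $v\le C$, and $k(0)=1-a+a^5$ is bounded away from zero. The energy of this stage is at most $C\ln(2/a)$, and

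$$\|X_{(1-a)-}-y\|_2\le Ca^2.$$

Because $|y-c|\ge a$, we have $|\varphi(x)-\varphi(y)|\le(1+z/a)|x-y|$ for all $x$. Therefore

$$\|X_{1-a}-\hat x\|_2\le\delta+Ca(1+z).$$

After time $1-a$, use Lemma 2 with target $\hat x$ and $\epsilon=1/F$. By (21) and $\delta\le h$, the two stages together satisfy

$$\mathbb E\left[F(X_1-\hat x)^2+\int_0^1u_t^2\,dt\ \middle|\ G\right]\le\frac{\delta^2}{a+1/F}+\frac{C(1+z^2)}{\sqrt a}.$$

Apart from the empty symbol, the law of $G$ is dominated by the intensity of the large atoms. Averaging over $G$ gives

$$2\mathcal E_F(G)\le\kappa\ln(1+F)+C+C\int_0^1\big(M_1a^{-3/4}+M_2a^{-1/2}\big)\,da .$$

The last integral is finite, which proves (18). □
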